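# Order barrier for zero-stable multistep Zhang dynamics with N states and s derivative values

Claude

*Autonomous unpublished manuscript*

**Abstract** Discrete-time Zhang dynamics (DTZD) for real-time varying nonlinear optimization (RTVNO) gains precision when Euler's formula is replaced by a zero-stable multistep formula. Such formulas have been sought one order at a time. This study investigates the highest order $p^*(N,s)$ of a zero-stable explicit linear multistep formula with real constant coefficients, $N$ past states and $s$ derivative values. It is proved that $p^*(N,s)\sim\sqrt{2\pi Ns}$ whenever $s/\ln N\to\infty$ and $s/N\to0$. For all $1\le s\le N$, the highest order lies between two constant multiples of $\sqrt{N(s+\ln N)}$. Dahlquist's first barrier concerns the endpoint $s=N$. The upper bounds also hold for implicit formulas, and for models required to be stable only at one fixed step-size. For smooth problems with a uniformly invertible Hessian, a stable DTZD model of order $p$ started near the solution path has maximum steady-state residual error (MSSRE) $O(\tau^{p+1})$, where $\tau$ is the sampling gap, and this exponent is exact.

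**Keywords** Time-varying nonlinear optimization · Zhang dynamics · Linear multistep formula · Zero-stability · Dahlquist barrier

## 1 Introduction

A method for RTVNO has to deliver a minimizer before the corresponding objective is observed. Jin and Zhang [1] designed a continuous-time Zhang dynamics (CTZD) model for this task. Its Euler discretization has MSSRE $O(\tau^2)$, whereas a static solver lags by $O(\tau)$. It is natural to ask how far better discretizations can carry this gain.

Much subsequent work addresses this question. Guo et al. [2] obtained MSSRE $O(\tau^3)$. Look-ahead formulas with many past states and one derivative value became known as Zhang et al. discretization (ZeaD) formulas. Sun et al. [3] proved that a higher-order family of five-step ZeaD formulas is not zero-stable. Yang et al. [4] related precision to the number of instants for short formulas, and Uhlig [5] searched numerically for longer ones. Formulas with several derivative values have also been used [6]. Throughout, the obstacle is zero-stability.

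The classical general restriction is Dahlquist's first barrier [7], [8, Section III.3]: a zero-stable explicit $k$-step formula has order at most $k$. The Adams–Bashforth formula attains this order with $k$ derivative values. The barrier does not describe what is lost when fewer derivative values are used. Cryer's theorem [9], that backward differentiation formulas of order above six are not zero-stable, shows that something is lost, but it concerns only formulas of minimal length.

This study determines the dependence on both numbers. The main result is

$$p^*(N,s)=(1+o(1))\sqrt{2\pi Ns}\qquad\text{if } s/\ln N\to\infty\text{ and } s/N\to0. \tag{1}$$

It is complemented by the uniform estimate

$$c\sqrt{N(s+\ln N)}\le p^*(N,s)\le C\sqrt{N(s+\ln N)},\qquad 1\le s\le N, \tag{2}$$

with absolute constants $c,C>0$.

The proofs borrow several ideas. The positivity of the coefficients after a Möbius transformation is Dahlquist's device [7]. Polynomials with a zero of high multiplicity at $1$ were studied by Lachance, Saff and Varga [10], and square-root laws for that multiplicity under coefficient constraints appear in [11, 12]. Here the constraint is on the location of zeros instead. The upper bound uses a Wronskian-type expression, as in Nevanlinna theory for moving targets [13]. The construction uses weighted polynomial approximation in the spirit of Pritsker and Varga [14]. Standard potential theory is taken from [15, 16].

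Section 2 states the problem, and Section 3 relates the MSSRE to the order of a formula. Section 4 proves (1) and (2). Section 5 gives examples, and Section 6 concludes.

## 2 Problem formulation and continuous-time solution

The problem is to minimize $f(\mathbf x,t)$ over $\mathbf x\in\mathbb R^n$ for every $t\ge0$. Write $\mathbf g=\partial f/\partial\mathbf x$, $H=\partial\mathbf g/\partial\mathbf x$ and $\dot{\mathbf g}_t=\partial\mathbf g/\partial t$. With linear activation and design parameter $\gamma>0$, the CTZD model of [1] is

$$\dot{\mathbf x}=-H^{-1}(\mathbf x,t)\big(\gamma\,\mathbf g(\mathbf x,t)+\dot{\mathbf g}_t(\mathbf x,t)\big). \tag{3}$$

The problem is called *$p$-regular* if it has a path of minimizers $\mathbf x^*(t)$ with the following two properties.

- The derivatives of $\mathbf x^*$ of orders $1,\dots,p+1$ are bounded.
- In a tube of fixed radius around the path, $H$, $H^{-1}$ and $\dot{\mathbf g}_t$ are continuous, bounded and Lipschitz in $\mathbf x$, uniformly in $t$.

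## 3 Discrete-time solutions

Let $t_k=k\tau$. A *formula of type $(N,s)$* is

$$\sum_{j=0}^N a_j\mathbf x_{k+1-j}=\tau\sum_{j=0}^s b_j\dot{\mathbf x}_{k+1-j},$$

with real coefficients and $a_0\ne0$. It is *explicit* if $b_0=0$. Trailing coefficients may vanish, so the class grows with $N$ and $s$. ZeaD formulas are the explicit formulas with $s=1$.

Put $A(w)=\sum a_jw^j$ and $\sigma(w)=\sum b_jw^j$. The formula has *order $p\ge1$* if $\sigma(1)\ne0$ and

$$A(w)+\sigma(w)\log w=O\big((1-w)^{p+1}\big)\qquad(w\to1). \tag{4}$$

It is *zero-stable* if $A$ has no zero in $|w|<1$ and only simple zeros on $|w|=1$. It is *strongly stable* if $A(w)/(1-w)$ has no zero in $|w|\le1$. The highest order of a zero-stable explicit formula of type $(N,s)$ is denoted by $p^*(N,s)$.

Applying an explicit formula to (3), with the step-size $h=\tau\gamma$ held fixed, gives the DTZD model

$$\sum_{j=0}^N a_j\mathbf x_{k+1-j}=-\sum_{j=1}^s b_j\big[H^{-1}(h\mathbf g+\tau\dot{\mathbf g}_t)\big](\mathbf x_{k+1-j},t_{k+1-j}). \tag{5}$$

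Its MSSRE is $\limsup_{k\to\infty}\|\mathbf g(\mathbf x_k,t_k)\|_2$.

**Theorem 1** *Consider an explicit formula of order $p$ and a step-size $h>0$ such that $A+h\sigma$ has no zero in $|w|\le1$. For a $p$-regular problem, small $\tau$ and sufficiently small starting errors, model (5) has MSSRE $O(\tau^{p+1})$. If the formula does not have order $p+1$, this exponent is exact for $f=(x-\sin t)^2/2$. A strongly stable formula satisfies the hypothesis for all small $h>0$.*

*Proof* Let $\mathbf e_k=\mathbf x_k-\mathbf x^*(t_k)$. Since $\dot{\mathbf x}^*=-H^{-1}\dot{\mathbf g}_t$ on the path, the bracket in (5) at $(\mathbf x_k,t_k)$ equals
$$h\mathbf e_k-\tau\dot{\mathbf x}^*(t_k)+O(\|\mathbf e_k\|^2+\tau\|\mathbf e_k\|).$$
The linear part of the error recursion is thus $\sum_j(a_j+hb_j)\mathbf e_{k+1-j}=0$, whose companion matrix has spectral radius below $1$. Let $E_k$ be the size of the stacked errors in an adapted norm. Then
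$$E_{k+1}\le(q+C\tau+CE_k)E_k+C\tau^{p+1}$$
with $q<1$, which proves the first assertion.

For the stated $f$ the recursion is linear with sinusoidal forcing. Its steady-state amplitude is $|A+\sigma\log w|/|A+h\sigma|$ at $w=e^{-i\tau}$, which proves exactness.

Finally, (4) gives $A'(1)=-\sigma(1)$, so the zero $w=1$ of $A$ moves to $1+h+O(h^2)$. For a strongly stable formula and small $h$, all other zeros stay outside the closed disk. □

If $A+h\sigma$ has a zero in $|w|<1$, the same linear recursion has exponentially growing solutions. The attainable precision is therefore decided by the location of zeros.

## 4 Theoretical analyses and results

Throughout this section,
$$\xi=\frac{1+w}{1-w},\qquad \operatorname{Re}\xi=\frac{1-|w|^2}{|1-w|^2},\qquad w\frac{d}{dw}=\frac{\xi^2-1}{2}\frac{d}{d\xi}.$$
The unit disk corresponds to $\Pi=\{\operatorname{Re}\xi>0\}$, and a function keeps its name when the variable is changed. Unless stated otherwise, limits are taken along a sequence of pairs $(N,s)$ with

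$$s/\ln N\to\infty,\qquad s/N\to0. \tag{6}$$

### 4.1 An auxiliary potential

The following potential describes polynomials with a fraction $\alpha$ of their zeros at $1$.

**Lemma 1** *Let $0<\alpha<1$ and $\Sigma=\{|w|=1,\ |1-w|\ge2\alpha\}$. There is a conjugation-symmetric probability measure $\nu$, consisting of an atom $\alpha$ at $1$ and a bounded density on $\Sigma$, such that $U(w)=\mathrm{const}+\int\ln|1-w\bar z|\,d\nu(z)$ has the following properties.*

1) *$U(w)=\ln|w|+U(1/\bar w)$, $U=0$ on $\Sigma$, and $-\alpha^2|\xi|\le U\le0$ for $|w|\le1$.*
2) *If $|w|\le1$ and $\vartheta:=\alpha^2(1+|\xi|^2)\le1$, then $\big|U+\tfrac12\alpha^2\operatorname{Re}\xi\big|\le\tfrac12\vartheta\alpha^2\operatorname{Re}\xi$.*

*Proof* The function $J=\sqrt{1+\alpha^2(\xi^2-1)}$ has positive real part in $\Pi$, equals $1$ at $w=0$, and differs from $\alpha\xi$ by a bounded function. On the unit circle $J^2=1-4\alpha^2/|1-w|^2$, so $J$ is real on $\Sigma$ and imaginary elsewhere. Its Herglotz measure $\nu$ therefore has the stated form.

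Applying $w\,d/dw$ to $\int\log(1-w\bar z)\,d\nu(z)$ gives $(1-J)/2$. With a suitable constant, it follows that
$$U=-\alpha^2\operatorname{Re}\int_0^\xi\frac{dz}{1+J(z)}.$$
Hence $U=0$ on $\Sigma$ and $|U|\le\alpha^2|\xi|$. Moreover, $U$ decreases as $\operatorname{Re}\xi$ increases. It also decreases along the imaginary axis beyond $\Sigma$, where $J=i|J|\operatorname{sgn}\operatorname{Im}\xi$. Thus $U\le0$. The reflection identity holds because $\nu$ is carried by the unit circle.

For 2), integrate $|1/(1+J)-1/2|=|1-J^2|/(2|1+J|^2)\le\vartheta/2$ horizontally from $i\operatorname{Im}\xi$, which corresponds to a point of $\Sigma$. □

### 4.2 Upper bound on the order

**Theorem 2** *Fix $h\ge0$. Consider explicit or implicit formulas of type $(N,s)$ and order $p$ such that $A+h\sigma$ has no zero in $|w|<1$. Under (6),*
$$\limsup\frac{p^2}{Ns}\le2\pi.$$

*Proof* Suppose not. After passing to a subsequence and lowering $p$, we may assume that
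$$\kappa:=\frac{p^2}{2N}\sim Ks\qquad\text{for a constant }K>\pi.$$
Then $\alpha:=p/N\to0$, $s=o(p)$ and $\ln N=o(s)$.

Put $\lambda=\log w-h$ and $A_h=A+h\sigma$. Define $(Q,F)=(A_h,-\lambda)$ if $h>0$, and $(Q,F)=(A/(1-w),-\lambda/(1-w))$ if $h=0$. In both cases $Q$ is a real polynomial of degree at most $N$ with no zero in the open disk, $F$ is holomorphic and nonzero at $1$, and
$$Y:=Q-\sigma F=O((1-w)^p).$$

Steps 1–3 show that $\sigma F/Q$ is very nearly constant in the region of large $\operatorname{Re}\xi$. Steps 4 and 5 show that $s$ zeros are too few to stop this behavior from reaching the branch cut of the logarithm.

*Step 1: the order conditions act at distance comparable to $\alpha$ from $w=1$.* Let $u=1/\xi$ and
$$\tilde Q=(1+u)^NQ,\quad S=(1+u)^s\sigma,\quad \Phi=(1+u)^{N-s}F,\quad \tilde Y=\tilde Q-S\Phi.$$
Both $\tilde Q$ and $S$ are polynomials in $u$. Up to a constant, $\tilde Q$ is a product of factors $1+au+bu^2$ with $a,b\ge0$. Hence $\max_{|u|=r}|\tilde Q|=|\tilde Q(r)|$, and $\ln|\tilde Q(r)|$ is a concave function of $r^2$.

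Let $M_S(r)$ and $M_Y(r)$ be the maxima of $|S|$ and $|\tilde Y|$ on $|u|=r$, and put $c=10^{-3}$. We claim that eventually

$$M_Y(r)<M_S(r)\qquad(0<r\le c\alpha). \tag{7}$$

This holds for very small $r$. If it fails, the formula can be scaled so that $M_Y(r)=M_S(r)=1$ for some $r\le c\alpha$. We then have three estimates:

- $M_Y(r/2)\le2^{-p}$, by the Schwarz lemma;
- $M_S(2r)\le2^s$, and $|S(u_1)|\ge20^{-s}$ for some $u_1\in[0,r/4]$, by Bernstein's growth lemma;
- $\big|\ln|\Phi|\big|\le4cp+O(1)$ on $|u|\le2r$.

Therefore $|\tilde Q(u_1)|\ge e^{-5cp}$ and $|\tilde Q(r/2)|\le e^{5cp}$. Concavity in $r^2$ gives $|\tilde Q(2r)|\le e^{205cp}$. The Schwarz lemma now yields $M_Y(r)\le2^{1-p}e^{205cp}<1$, a contradiction. This proves (7).

*Step 2: a sharp bound for $Y$ at this scale.* Scale the formula so that $M_S(c\alpha)=1$. Then $|\sigma|\le e^{o(p)}$ on $|u|\le\Lambda\alpha$ for each fixed $\Lambda$, and $|\sigma|\ge e^{-o(p)}$ somewhere on $[c\alpha/8,c\alpha/4]$. By (7), $|Y|\le2^{-p}e^{cp}$ on $|u|\le c\alpha/2$.

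Consider $q(z)=p^{-1}\log Q$ at $u=\alpha z$, for $\operatorname{Re}z>0$. We have $\operatorname{Re}q\le o(1)$ on the half-disk $|z|<c/2$, and $\operatorname{Re}q\ge-o(1)$ at a point of $[c/8,c/4]$. By Harnack's inequality, $\operatorname{Re}q\to0$ locally uniformly in that half-disk. In the whole half-plane,
$$\operatorname{Re}\frac{dq}{dz}=\operatorname{Re}\Big(\frac{1}{N\tilde Q}\frac{d\tilde Q}{du}-\frac1{1+u}\Big)\ge-1.$$
The derivatives thus form a normal family, so $\operatorname{Re}q\to0$ locally uniformly in the half-plane. The same inequality gives $\operatorname{Re}q(z)\le\operatorname{Re}q(z+\delta)+\delta$ for every $\delta>0$. Hence $\operatorname{Re}q\le o(1)$ on bounded subsets of the closed half-plane.

Since $Q$ has no zero in the open disk, $|Q(w)|\le|w|^N|Q(1/\bar w)|$ for $|w|\ge1$. Consequently,
$$\ln|Y|\le N\ln^+|w|+o(p)\qquad\text{on }|u|\le\Lambda\alpha.$$
Take $U$ from Lemma 1. The function $\ln|Y|-NU$ is subharmonic in $\{|u|<\Lambda\alpha\}\setminus\Sigma$, including at $w=1$, because $N\alpha=p$. On the boundary it is at most $p/\Lambda+o(p)$. As $\Lambda$ is arbitrary, we obtain, for each fixed $\Lambda$,

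$$\ln|Y|\le NU+o(p)\qquad\text{on }|u|\le\Lambda\alpha. \tag{8}$$

*Step 3: propagation to bounded $\xi$.* For the rest of this proof, a prime means $w\,d/dw$. Write $\sigma=B\sigma_0$, where $B$ is the Blaschke product of the zeros of $\sigma$ in the open disk. Write $\sigma_0/A_h=e^L$ in the disk. Then $|B'|\le1/(1-|w|)$ and $|L'|\le2N/(1-|w|)$.

Put $y=\lambda\sigma/A_h=\lambda Be^L=Y/Q-1$, and define

$$X_1=e^{-L}y'=B+\lambda(B'+BL')=\frac{A_h}{Q}\cdot\frac{Y'-YQ'/Q}{\sigma_0}. \tag{9}$$

Fix a small $\delta>0$ and let $R=\delta/\alpha$, so that $\kappa R=\delta p/2$. On the half-disk $\{|\xi-2|\le R,\ \operatorname{Re}\xi\ge2\}$, the middle expression in (9) gives $\ln|X_1|\le C\ln N$.

Consider a point of its circular arc with $\operatorname{Re}\xi\ge\delta^2R$. The polynomial $(1+u)^s\sigma_0$ arises from $S$ by reflecting zeros into $\operatorname{Re}u\le0$. For every zero $a$ of this polynomial, $|u-a|\ge c_\delta(|u|+|a|)$. Hence $|\sigma_0|\ge(c_\delta/2)^sM_S(|u|)\ge e^{-o(p)}$. Now use (8), Lemma 1, Cauchy's estimate on a $\xi$-disk of radius $1$, and the last expression in (9). They give
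$$\ln|X_1|\le-(1-5\delta^2)\kappa\operatorname{Re}\xi+o(p).$$

It follows that the subharmonic function
$$\ln|X_1|+(1-5\delta^2)\kappa(\operatorname{Re}\xi-2)-C\ln N$$
is at most $0$ on the diameter and eventually at most $\delta^2\kappa R$ on the entire arc. The harmonic measure of the arc is $(4/\pi)\operatorname{Re}\arctan((\xi-2)/R)$, which is at most $2(\operatorname{Re}\xi-2)/R$ for $|\xi-2|\le R/2$. Since $R\to\infty$ and $\delta$ is arbitrary,

$$s^{-1}\ln|X_1|\le-K(\operatorname{Re}\xi-2)+o(1) \tag{10}$$

uniformly on bounded subsets of $\operatorname{Re}\xi\ge2$.

*Step 4: crossing the branch cut.* In the $\xi$-plane let $I_1=(0,1]$ and $I_2=[1,\infty)$. The function $X_1$ is holomorphic in $\Pi\setminus I_1$. Put $\lambda_*=\lambda-2\pi i$ above the real axis and $\lambda_*=\lambda+2\pi i$ below it. Then $\lambda\lambda_*=(\log(-w)-h)^2+\pi^2$, and therefore

$$X_2=e^{-L}(\lambda\lambda_*Be^L)''=\lambda_*(X_1'+L'X_1)+2X_1 \tag{11}$$

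is holomorphic in $\Pi\setminus I_2$.

Let $G(\xi,\zeta)=\ln|(\xi+\bar\zeta)/(\xi-\zeta)|$, and write $G^\mu=\int G(\cdot,\zeta)\,d\mu(\zeta)$. Let $\mu_N$ give mass $1/s$ to each zero of $B$, so that $s^{-1}\ln|B|=-G^{\mu_N}$. Along a subsequence, $\mu_N$ converges vaguely in $\Pi$ to a measure $\mu$ of mass at most $1$.

For $\xi\in\Pi\setminus\{1\}$ and $j=1,2$, define
$$v_j(\xi)=\lim_{r\downarrow0}\ \limsup_{N\to\infty}\ \sup\{s^{-1}\ln|X_j(\zeta)|:\ |\zeta-\xi|<r,\ \zeta\notin I_j\}.$$
Each $v_j$ is upper semicontinuous, and is subharmonic or identically $-\infty$ off $I_j$. On a compact set, any continuous majorant of $v_j$ bounds $s^{-1}\ln|X_j|$ up to $o(1)$. Equations (9) and (11), Cauchy's estimates and the lower semicontinuity of the nonnegative kernel $G$ give
$$v_1\le-G^\mu\ \text{ and }\ v_2\le0\ \text{ on }\Pi\setminus\{1\},\qquad v_2\le v_1\ \text{ off }I_1.$$
By (10), both functions $v_j+K\operatorname{Re}\xi$ are bounded above by $2K$. Their upper limits on the imaginary axis are at most $0$.

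The harmonic measure of $I_1$ in $\Pi\setminus I_1$ is
$$\omega(\xi)=\frac2\pi\operatorname{Re}\arcsin\frac1\xi,$$
extended by $1$ on $I_1$. Off $I_1$ it equals $G^\beta$, where
$$d\beta=\frac{2\,dx}{\pi^2x\sqrt{1-x^2}}\qquad(0<x<1).$$
Indeed, differentiation in $t$ verifies that $\int_0^1\ln\frac{1+tx}{1-tx}\frac{dx}{x\sqrt{1-x^2}}=\pi\arcsin t$. By lower semicontinuity, $G^\beta\le1$ everywhere. Also $\int x\,d\beta=1/\pi$. Hence

$$\int\big(Kx-G^\mu(x)\big)\,d\beta(x)\ge\frac K\pi-1>0. \tag{12}$$

Put $W=\omega+G(\cdot,1)$. On $(0,1)$ the quotient $(Kx-G^\mu(x))/W(x)$ is upper semicontinuous, and its upper limit at each endpoint is at most $0$. By (12), it attains a positive maximum $M$ at some $x_0\in(0,1)$. In particular, $G_0:=G^\mu(x_0)$ is finite.

Apply the maximum principle for subharmonic functions bounded above, which permits finitely many exceptional boundary points. In $\Pi\setminus I_1$ it gives

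$$v_1+K\operatorname{Re}\xi\le MW, \tag{13}$$

and this also holds on $(0,1)$ by the choice of $M$. Since $v_2\le v_1$ on $(1,\infty)$, a second application in $\Pi\setminus I_2$ gives
$$v_2+K\operatorname{Re}\xi\le M\big(\omega(1/\xi)+G(\xi,1)\big).$$
As $\omega(1/x_0)<1=\omega(x_0)$, there is $\eta>0$ with

$$v_2(x_0)\le-G_0-3\eta. \tag{14}$$

*Step 5: contradiction on a small circle.* Let $C_r$ be the circle $|\xi-x_0|=r$, where $r\in[\rho,2\rho]$ and $\rho$ is small and fixed. The mean of $G^{\mu_N}$ over $C_r$ is at most its mean over $C_\rho$. By vague convergence and superharmonicity, the latter is at most $G_0+o(1)$.

With $d=|\zeta-x_0|$, the maximum of $G(\cdot,\zeta)$ on $C_r$ exceeds its mean by at most
$$\frac r{x_0}+\ln\frac{\max(r,d)}{|r-d|}.$$
The average of this quantity over $r\in[\rho,2\rho]$ is at most $C\rho+C\min(1,\rho/d)$. Because $G_0<\infty$, the measure $\mu$ has no atom at $x_0$. Thus, for small $\rho$, the integral of this average against $\mu_N$ is eventually below $\eta/2$. We can therefore choose $r$, depending on $N$, such that $s^{-1}\ln|B|\ge-G_0-\eta$ on $C_r$. If $\rho$ is small enough, (14) then gives

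$$|X_2/B|\le e^{-\eta s}\qquad\text{on }C_r. \tag{15}$$

By (13) and $Kx_0-G_0=MW(x_0)$, the mean of $s^{-1}\ln|X_1/B|$ over $C_r$ is at most
$$-M\big(1-\operatorname{mean}_{C_\rho}\omega\big)+o(1),$$
which is negative and bounded away from zero. Hence $y'/y=X_1/(\lambda B)=o(1)$ at some nonreal point of $C_r$. By symmetry, this point may be taken on the upper semicircle.

Along that semicircle, $|\lambda|$ and $|\lambda_*|$ are bounded above and below. Equations (11) and (15) give
$$(\lambda_*^2y')'=\frac{\lambda_*}{\lambda}\,\frac{X_2}{B}\,y=o(1)\,y.$$
Normalize $y=1$ at the chosen point. Gronwall's inequality for the pair $(y,\lambda_*^2y')$ shows that $y$ is bounded on the semicircle. Consequently $y'=o(1)$ and $y=1+o(1)$ there, up to its endpoints.

At an endpoint, $w$ is negative and
$$\frac{y'}y=\frac1\lambda+\frac{(\sigma/A_h)'}{\sigma/A_h}.$$
The second term is real, whereas $\operatorname{Im}(1/\lambda)=-\pi/|\lambda|^2$ stays away from zero. This contradiction completes the proof. □

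### 4.3 Formulas attaining the bound

The construction has two stages. A polynomial of low degree first satisfies the order conditions approximately. The next lemma then makes them exact without creating zeros in the disk.

For fixed $0<\rho<1/8$ and $1<R_0<2$, put
$$\Delta=\{|w|\le R_0,\ |1-w|\le2\rho\},\qquad\Delta_0=\{|w|\le1,\ \rho\le|1-w|\le2\rho\}.$$

**Lemma 2** *Fix $\delta>0$. Let $m\to\infty$, $1\le p=o(m)$ and $\kappa=p^2/(2m)$. Suppose that $\varphi$ is holomorphic near $\Delta$, is real on the real axis, and satisfies*
$$|\varphi|\le m^{-10}\ \text{ on }\Delta,\qquad|\varphi|\le m^{-10}e^{-(1+\delta)\kappa\operatorname{Re}\xi}\ \text{ on }\Delta_0.$$
*Then, for large $m$, there is a real polynomial $P$ of degree below $m$ with $P=\varphi+O((1-w)^p)$ and $|P|<1$ on $|w|\le1$.*

*Proof* Use Lemma 1 with $\alpha=p/m$. The continuous part of $m\nu$ has mass $m-p$. Let $z_j$ be the points where its distribution function, measured from $1$, equals $j-\frac12$. The real polynomial
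$$D(w)=e^{mU(0)}(1-w)^p\prod_{j=1}^{m-p}(1-w\bar z_j)$$
has degree $m$. The distribution functions of its zeros and of $m\nu$ differ by at most $1/2$. Integration by parts gives

$$\big|\ln|D|-mU\big|\le\ln\frac{1+|w|}{\big|1-|w|\big|}. \tag{16}$$

Applying (16) on $|w|=1+1/m$ shows that $|D|\le9m$ on the closed unit disk.

Let $\Gamma_r$ be the boundary of $\{|w|\le R_0,\ |1-w|\le r\}$. Since $D$ has only $m$ zeros, there is an interval of radii $r$ in $[\rho,2\rho]$, of length $m^{-2}$, for which $\Gamma_r$ stays at distance at least $m^{-2}$ from all of them.

Near these contours $\xi$ is bounded. Lemma 1 thus gives, for large $m$, the bounds $mU\ge-(1+\delta)\kappa\operatorname{Re}\xi$ if $|w|\le1$, and $U\ge(1-C\alpha^2)\ln|w|\ge0$ if $|w|\ge1$. Where $\big|1-|w|\big|\ge m^{-4}$, (16) gives $|D|\ge m^{-4}e^{mU}/3$. Any other point of $\Gamma_r$ can be moved radially to $|w|=1+m^{-4}$. The logarithmic derivative of $D$ is at most $2m^3$ on the way, so $|D|\ge m^{-4}/4$ at that point. Hence $|\varphi/D|\le4m^{-6}$ on $\Gamma_r$.

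Define the Hermite interpolant
$$P(w)=\frac1{2\pi i}\oint_{\Gamma_r}\frac{\varphi(\zeta)}{D(\zeta)}\,\frac{D(\zeta)-D(w)}{\zeta-w}\,d\zeta.$$
It is real, has degree below $m$, and is independent of $r$ in the chosen interval. If $\chi$ is the indicator of the interior of $\Gamma_r$, then
$$P(w)=\chi(w)\varphi(w)-\frac{D(w)}{2\pi i}\oint_{\Gamma_r}\frac{\varphi(\zeta)\,d\zeta}{D(\zeta)(\zeta-w)}.$$
This shows that $P-\varphi=O((1-w)^p)$. For $|w|\le1$, choose $r$ with $\operatorname{dist}(w,\Gamma_r)\ge m^{-2}/2$. Then $|P(w)|=O(m^{-3})$. □

**Theorem 3** *Strongly stable explicit formulas exist with the following orders.*

1) *Under (6), there are formulas of type $(N,s)$ and order $(1-o(1))\sqrt{2\pi Ns}$.*
2) *For large $N$, there are formulas of type $(N,1)$ and order at least $c\sqrt{N\ln N}$, with an absolute constant $c>0$.*

*Proof* In this proof let $F=-w\log w/(1-w)$, which is holomorphic and zero-free off $(-\infty,0]$. It suffices to find real polynomials $\sigma_1$ and $Q$, of degrees below $s$ and $N$ respectively, such that

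$$Q=\sigma_1F+O((1-w)^p),\qquad Q\ne0\ \text{ on }|w|\le1. \tag{17}$$

Then $A=(1-w)Q$ and $\sigma=w\sigma_1$ define the required formula.

1\) Fix $0<K<\pi$ and $\delta>0$ with $(1+\delta)^2K<\pi$.

*Step 1: a slit disk.* For $R>1$, let $\Omega=\{|w|<R\}\setminus(-R,0]$. Let $\psi$ be its Green function with pole at $1$, extended by zero outside $\Omega$. Let $\theta$ be the harmonic measure of the slit seen from $1$. With $z=(R+w)/(R-w)$, the function $v=\sqrt{z^2-1}$ maps $\Omega$ onto $\Pi$ and sends $1$ to $v_*=2\sqrt R/(R-1)$. Hence
$$\psi=\ln\Big|\frac{v_*+v}{v_*-v}\Big|,\qquad\theta=\frac2\pi\arcsin\frac{R-1}{R+1}.$$

Let $R\downarrow1$ with $\rho$ fixed. Then $\theta\sim(R-1)/\pi$, and uniformly on $\Delta_0$,
$$\psi=(1+o(1))(R-1)\operatorname{Re}v,\qquad\operatorname{Re}z\ge(1-o(1))\operatorname{Re}\xi,\qquad|z|\ge\frac1{2\rho}.$$
Writing $z=\cosh(a+ib)$ shows that $\operatorname{Re}v=\tanh a\operatorname{Re}z\ge\sqrt{1-|z|^{-2}}\operatorname{Re}z$.

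We can therefore fix a small $\rho$, then $R$ close to $1$, then radii $1<R_0<R_1<R_2<R$, and finally $c_0>0$, such that

$$\psi\ge c_0\ \text{ on }\Delta,\qquad\psi\ge c_0+(1+\delta)^2K\theta\operatorname{Re}\xi\ \text{ on }\Delta_0. \tag{18}$$

Here we have used that $\psi$ is positive on the compact subset $\Delta$ of $\Omega$. Put $d=\lceil s/((1+\delta)\theta)\rceil$.

*Step 2: the polynomial $\sigma_1$.* Fix a small $\eta>0$. The function $\psi+\ln|1-w|$ is harmonic in the simply connected domain $\Omega$, and $\{\psi\ge\eta\}$ is a closed Jordan region. By Runge's theorem and symmetrization, there is a real polynomial $\ell$ with
$$\big|\operatorname{Re}\ell-\psi-\ln|1-w|\big|\le\eta\qquad\text{on }\{\psi\ge\eta\}.$$
Let $\Phi=e^{d\ell}/F$, let $T$ be its Taylor polynomial of degree $d-1$ at $1$, and put
$$Z=T+e^{3\eta d}(1-w)^d.$$
On the curve $\psi=\eta$ we have $|\Phi|\le C_\eta e^{2\eta d}|1-w|^d$. Hermite's formula on this curve gives $T=\chi\Phi-(1-w)^dI$, where $\chi$ is the indicator of its interior and $I$ is the Cauchy integral of $\Phi/(1-w)^d$. Both on $\{\psi\ge6\eta\}$ and outside $\Omega$, we have $|I|\le e^{3\eta d}/2$ for large $d$. Thus

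$$\Big|\frac Z\Phi-1\Big|\le e^{-d(\psi-5\eta)}\ \text{ on }\{\psi\ge6\eta\},\qquad\frac12\le\frac{|Z|}{e^{3\eta d}|1-w|^d}\le\frac32\ \text{ outside }\Omega. \tag{19}$$

In particular, all zeros of $Z$ lie in $\Omega$. Let $\sigma_1$ be the monic factor of $Z$ containing its zeros in $|w|\le R_2$.

*Step 3: the zero-free factor.* The function $\Psi=e^{d\ell}\sigma_1/Z$ is holomorphic and zero-free on $|w|\le R_2$. The leading coefficient of $Z$ has modulus $e^{3\eta d}$, so $\big|\ln|\Psi|\big|\le C_\eta d$ on $|w|\le R_1$. Put $C_1=\max_{\Delta_0}\psi$. By Cauchy's estimates, a Taylor polynomial $Q_1$ of $\Psi$ at $0$, of degree at most $C_\eta'd$, is zero-free on $|w|\le R_0$ and satisfies

$$|\Psi/Q_1-1|\le e^{-C_1d}\qquad(|w|\le R_0). \tag{20}$$

For each fixed $\eta$, (19) and (20) hold eventually, and $C'_\eta d=o(N)$ by (6). We may thus let $\eta\to0$ so slowly that these statements remain true and $\eta d\to\infty$.

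*Step 4: counting zeros and correcting.* By (19), $d^{-1}\ln|Z|\to\ln|1-w|+\psi$ at every $w\ne1$. This limit equals $\int\ln|w-\zeta|$ taken against the harmonic measure of $\Omega$ seen from $1$. Weak convergence of measures on a compact set implies convergence of their potentials in $L^1_{\rm loc}$, and a potential determines its measure. Hence the normalized zero distributions of $Z$ converge to that harmonic measure. It follows that, eventually,
$$\deg\sigma_1\le(\theta+o(1))d<s.$$

Let $m=N-\deg Q_1\sim N$ and $p=\lfloor\sqrt{2Kms}\rfloor$. Then $p=o(m)$ and $\kappa\le Ks\le(1+\delta)K\theta d$. Put
$$\varphi=\frac{\sigma_1F}{Q_1}-1=\frac Z\Phi\cdot\frac\Psi{Q_1}-1.$$
By (18)–(20), we have $|\varphi|\le3e^{-c_0d/2}$ on $\Delta$ and $|\varphi|\le3e^{-c_0d/2}e^{-(1+\delta)\kappa\operatorname{Re}\xi}$ on $\Delta_0$. Since $d/\ln N\to\infty$, Lemma 2 applies, and $Q=Q_1(1+P)$ satisfies (17). Letting $K\uparrow\pi$ proves 1).

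2\) Take $\sigma_1=1$, $k=\lceil\sqrt N\rceil$, $d=\lceil(\ln N)/4\rceil$, $\rho=e^{-60}/4$ and $R_0=3/2$. The function $F^{1/k}-1$ is $O(1/k)$ on $|1-w|\le1/2$. Its Taylor polynomial $T$ of degree $d-1$ at $1$ is therefore $O(4^d/k)=o(1)$ on the closed unit disk. On $\Delta$, the approximation error is $O((4\rho)^d/k)$.

Thus $Q_1=(1+T)^k$ is zero-free on the closed disk, has degree $o(N)$, and satisfies $\varphi:=F/Q_1-1=O(N^{-15})$ on $\Delta$. Let $m=N-\deg Q_1$ and $p=\lfloor\sqrt{2\rho m\ln N}\rfloor$. On $\Delta_0$ we have $\operatorname{Re}\xi\le2/\rho$, so $e^{-2\kappa\operatorname{Re}\xi}\ge N^{-4}$. Lemma 2 applies with $\delta=1$, and $Q=Q_1(1+P)$ satisfies (17). □

### 4.4 The order barrier

**Theorem 4** *The highest order $p^*(N,s)$ satisfies (1) and (2), and both lower bounds are attained by strongly stable formulas. For each fixed $h\ge0$, both upper bounds hold for all explicit or implicit formulas such that $A+h\sigma$ has no zero in $|w|<1$. In that case the constant $C$ in (2) may depend on $h$.*

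*Proof* Relation (1) follows from Theorems 2 and 3.

If the upper bound in (2) failed, there would be admissible formulas with $t:=p^2/(N(s+\ln N))\to\infty$. Regard them as formulas of type $(N',s')$, where
$$N'=\lceil t^{1/2}N\rceil,\qquad s'=\lceil t^{1/4}(s+\ln N)\rceil.$$
These pairs satisfy (6), but $p^2/(N's')\to\infty$. This contradicts Theorem 2.

For the lower bound, part 1) of Theorem 3 yields constants $c_1,C_2>0$ such that an order of at least $\sqrt{Ns}$ is attained whenever $N\ge2$ and $C_2\ln N\le s\le c_1N$. Otherwise, there would be a sequence of exceptions satisfying (6). Monotonicity in $s$ covers $s>c_1N$, and part 2) covers $s<C_2\ln N$. The finitely many remaining values of $N$ are covered by Euler's formula, after decreasing $c$. □

*Remark 1* By Theorem 1, the best MSSRE exponent of models (5) built on zero-stable formulas also obeys (1) and (2), up to the values of the constants in (2). Giving up zero-stability and tuning the formula to one fixed step-size does not improve either law.

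*Remark 2* For $s\ge N$, Dahlquist's theorem and the Adams–Bashforth formula give $p^*(N,s)=s$. Together with (2), this determines the size of $p^*$ for all pairs $(N,s)$.

## 5 Illustrative examples

The examples below are exact calculations or consequences of Theorem 4. No simulations are reported.

*Example 1* Euler's formula has $A=1-w$ and $\sigma=w$. The polynomial $A+h\sigma$ is zero-free on the closed disk precisely for $0<h<2$. Theorem 1 then gives the step-size interval and the $O(\tau^2)$ pattern of [1].

*Example 2* Let $N=3$ and $\sigma=w$. The unique formula of order three has
$$6A=(1-w)(2+5w-w^2).$$
It is not zero-stable, because $(5-\sqrt{33})/2$ lies in the open disk. The formula with $2A=(1-w)(2-w+w^2)$ has order two, and its other zeros have modulus $\sqrt2$. Hence $p^*(3,1)=2$, which is already below Dahlquist's bound.

*Example 3* Suppose that a zero-stable formula of order $p\to\infty$ is required. With one derivative value, $\Theta(p^2/\ln p)$ past states are necessary and sufficient. If $s/\ln p\to\infty$ and $s/p\to0$, the least number of past states is
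$$N=(1+o(1))\frac{p^2}{2\pi s}.$$
In this range, doubling the number of stored right-hand sides of (5) asymptotically halves the number of stored states.

## 6 Conclusions

In this study, the order barrier for zero-stable multistep discretizations of Zhang dynamics has been obtained as a function of both the number of states and the number of derivative values. It is $\Theta(\sqrt{N(s+\ln N)})$ for all $1\le s\le N$, and it is asymptotic to $\sqrt{2\pi Ns}$ when $\ln N\ll s\ll N$. The barrier concerns linear multistep formulas with real constant coefficients, so it applies to such formulas for general ordinary differential equations as well.

The leading constant has not been determined here when $s=O(\ln N)$ or when $s/N$ tends to a limit in $(0,1)$. The constructions also give no useful control of the error constants or of the admissible step-size. Whether practical formulas can approach the barrier is a further question.
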